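# The Sharp Regret of Piecewise-Stationary Cascading Bandits with Fixed Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cascading bandit (CB), an agent shows $K$ out of $L$ items in each of $T$ time slots and observes the first click. For preferences that are constant on each of $N$ segments, Wang et al. (2019) prove $\mathcal O(\sqrt{NLT\log T})$ regret when gaps are fixed and segments are long. Their $\Omega(\sqrt{NLT})$ lower bound uses vanishing gaps, so it does not apply under these conditions. We show that the minimax regret under these conditions is $\Theta(\sqrt{N(L-K)T/K})$ for small fixed gaps and long horizons. Longer lists therefore make changes cheaper to track. When $K$ and $L-K$ are large, we also find the leading constant: the minimax regret is
$$(1+o(1))\,s_N\sqrt{\frac{(L-K)T}{eK}},\qquad s_1=0,\quad s_{N+1}(s_{N+1}-s_N)=1.$$
Our upper bounds need no condition on segment lengths or change magnitudes. A variant that does not know $N$ attains the same constant as $N\to\infty$ and adapts to the attraction probabilities.

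## 1 Introduction

Search engines and recommenders present ranked lists to users whose tastes change. The cascade model (Craswell et al., 2008) describes a user who reads down a list and clicks on the first attractive item, and CB (Kveton et al., 2015) is the associated learning problem. For stationary CB, Vial et al. (2022) show that the gap-free minimax regret is $\tilde\Theta(\sqrt{LT})$ when $L/K\in\{4,5,\dots\}$. The list length plays no role in this rate, and the hard instances have attraction probabilities of order $1/K$.

Piecewise-stationary CB was introduced by Li and de Rijke (2019), who use discounting and sliding windows. Wang et al. (2019) combine a change-point detector with forced uniform exploration. If all segments are long enough, their regret is
$$\mathcal O\left(\frac{N(L-K)\log T}{\Delta^{\min}_{\rm opt}}+\frac{\sqrt{NLT\log T}}{(\Delta^{\min}_{\rm change})^2}\right),\tag{1}$$
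where $\Delta^{\min}_{\rm opt}$ is the smallest suboptimality gap and $\Delta^{\min}_{\rm change}$ is the smallest change magnitude. They treat both as constants, compare (1) with an $\Omega(\sqrt{NLT})$ lower bound, and ask whether the factor $\sqrt{\log T}$ can be removed. Detection-based bandit algorithms have since been refined in several ways (Besson et al., 2022; Li et al., 2024; Huang et al., 2025; Gerogiannis et al., 2026). To our knowledge, none of these works determines the optimal dependence on $K$, or the leading constant, for CB.

We determine how far the leading term of (1) can be improved. The results are as follows.

1. **A smaller rate.** The leading term can be replaced by $\sqrt{N(L-K)T/K}$. This removes the logarithm and the dependence on $\Delta^{\min}_{\rm change}$, and gains a factor $\sqrt K$.
2. **A matching lower bound.** This rate is optimal for all $1\le K<L$, on instances that satisfy the assumptions behind (1).
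3. **The sharp constant.** The ratio of our upper and lower bounds tends to one as $K$ and $L-K$ grow. This holds for each fixed $N\ge2$ and also for growing $N$.
4. **Adaptivity.** Without knowing $N$ or the gaps, one can attain a bound governed by an explicit function of the attraction probabilities. We also prove a local lower bound of the same order.

Several ingredients come from earlier work. Our test is a single excursion of the CUSUM statistic (Page, 1954), and monitoring by occasional sequential tests appears in Assaf and Ritov (1988). Auer et al. (2019) check bad arms at random times, at a rate that grows with the number of detections. Hiding an improvement in a rarely sampled arm is the lower-bound idea of Garivier and Moulines (2011). The step specific to CB is Lemma 2: the regret of an outdated list and the probability of exposing it have the same product form.

Section 2 states the problem, Section 3 gives the algorithms, and Section 4 gives the bounds. Section 5 concludes, and the appendices contain the proofs.

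## 2 Problem Formulation

### 2.1 Cascade Model and Cascading Bandits

Let $1\le K<L$ and $T\ge2$. In slot $t$, item $\ell$ is attractive if $Z_{\ell,t}=1$. The variables $Z_{\ell,t}\sim{\rm Bern}(w_t(\ell))$ are independent across items and slots. The agent shows an ordered list $\mathcal A_t$ of $K$ distinct items and observes the position of the first attractive one, if any. In particular, it always observes the attraction variable of the first item.

Under a vector $w$, the expected reward of a list $\mathcal A$ is $1-Q(\mathcal A)$, where $Q(\mathcal A)=\prod_{\ell\in\mathcal A}(1-w(\ell))$. An optimal list $\mathcal A^*$ consists of the $K$ most attractive items. We identify a list with its set of items when the order is irrelevant.

Write $w_{(1)}\ge\dots\ge w_{(L)}$ for the sorted entries of $w$. Define the *monitoring price*
$$\kappa(w)=(L-K)\,a(1-a)\,q^2,\qquad a=w_{(K)},\quad q=\prod_{k<K}(1-w_{(k)}).\tag{2}$$
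Since $q\le(1-a)^{K-1}$, and $a(1-a)^{2K-1}$ is largest at $a=1/(2K)$,
$$\kappa(w)\le\kappa^*:=\frac{L-K}{2K}\Big(1-\frac1{2K}\Big)^{2K-1}.$$
We have $\frac{L-K}{2eK}\le\kappa^*\le\frac{L-K}{4K}$, and the lower estimate is accurate to a factor $1+\mathcal O(1/K)$.

### 2.2 Piecewise-Stationary Cascading Bandits

An environment is a fixed sequence $w_1,\dots,w_T$. Its *segments* are the maximal intervals on which it is constant. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big[Q_t(\mathcal A_t)-Q_t(\mathcal A_t^*)\big],$$
where $Q_t$ and $\mathcal A_t^*$ refer to $w_t$. As in Wang et al. (2019), $\Delta^{\min}_{\rm opt}$ is the minimum of $w_{t,(K)}-w_{t,(K+1)}$ over $t$, and $\Delta^{\min}_{\rm change}$ is the minimum of $\|w_{t+1}-w_t\|_\infty$ over the change-points.

Let $\mathcal E$ be the class of environments with at most $N$ segments, each of length at least $d$, in which both minima are at least $\Delta$. Let $\mathcal R^*$ be the minimax regret over $\mathcal E$. All asymptotic statements use the following regime.

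**Assumption 1.** The parameters $L$, $K$ and $\Delta>0$ are fixed and $T\to\infty$. The numbers $N\ge2$ and $d$ may depend on $T$, with $N\log^2T=o(T)$ and $d=o(T/N)$.

The segment condition behind (1) is met with $d=\mathcal O(\Delta^{-2}\sqrt{LT\log T/N})$, which Assumption 1 allows.

The dependence on $N$ is described by the nonnegative sequence
$$s_1=0,\qquad s_{k+1}-s_k=1/s_{k+1}.$$
Thus $s_2=1$ and $s_3=(1+\sqrt5)/2$. Squaring gives $s_{k+1}^2-s_k^2=2-s_{k+1}^{-2}$. Summing this identity yields
$$N-1\le s_N^2\le2(N-1),\qquad s_N^2\ge2N-3-\log N.\tag{3}$$

## 3 Algorithms

### 3.1 The Streak Test

The test has a threshold $\alpha\in[0,1)$ and a maximum length $n$. It reads samples $X_1,X_2,\dots$ and forms $S_i=\sum_{k\le i}(X_k-\alpha)$. It *fails* at the first $i\ge1$ with $S_i\le0$, and it *passes* if $S_1,\dots,S_n>0$.

**Lemma 1.** Suppose the samples are i.i.d. ${\rm Bern}(x)$, and let $\tau$ be the number of samples read. Then
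$$(\alpha-x)\,\mathbb E\tau\le\alpha,\qquad \mathbb P(\text{fail})\le\frac{1-x}{1-\alpha}.$$

*Proof.* See Appendix A.1.

The first inequality bounds the cost of testing a bad item, whatever its gap. The second says that a good item passes with probability at least proportional to its advantage.

### 3.2 The Audit-Based CB Algorithms

The algorithms `Audit-Cascade` and `Audit-Cascade-Auto` take an accuracy $\eta\in(0,1)$ and set $n=\lceil2\eta^{-2}\log T\rceil$. They keep an alarm count $m$, initially $0$, and a number $V$, initially $1$. Both run the following phases until slot $T$.

*Phase 1 (survey).* Put each of the $L$ items first for $n$ consecutive slots, and let $\hat w(\ell)$ be its click frequency in those slots. Let $\hat{\mathcal A}$ contain the $K$ items with the largest estimates, and let $z$ be the one among them with the smallest estimate. Set $u(\ell)=\max\{0,\hat w(\ell)-3\eta\}$ and
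$$\alpha=u(z),\qquad\hat q=\prod_{\ell\in\hat{\mathcal A}\setminus\{z\}}(1-u(\ell)),\qquad\hat\kappa=(L-K)\alpha(1-\alpha)\hat q^{\,2}\le\kappa^*.$$

*Phase 2 (frame).* Show $\hat{\mathcal A}$ for $Kn$ slots, with each of its items first for $n$ consecutive slots. Raise an alarm if the click frequency of some item $\ell$ during its turn differs from $\hat w(\ell)$ by more than $2\eta$.

*Phase 3 (audit).* Add $Kn\hat\kappa$ to $V$. Then run an audit with probability
$$p=\min\{1,\;Kn(1-\alpha)\hat q/h\},$$
where $h$ is given below. An audit applies the streak test to each $\ell\notin\hat{\mathcal A}$ in turn. Samples are obtained by showing $\ell$ first, followed by $\hat{\mathcal A}\setminus\{z\}$. Raise an alarm as soon as a test passes. If there is no alarm, return to Phase 2.

An alarm increases $m$ by one and sends the algorithm directly to Phase 1. The two algorithms differ only in $h$:

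- `Audit-Cascade` uses $h=\sqrt{2\kappa^*\rho}\,/s_{N-m}$, where $\rho$ is the number of slots left at the start of the frame. If $m\ge N-1$, it uses $h=\infty$.
- `Audit-Cascade-Auto` uses $h=\sqrt{V/(m+1)}$.

## 4 Theoretical Results

### 4.1 Regret Upper Bound for `Audit-Cascade`

**Theorem 1.** In every environment with at most $N$ segments and $\Delta^{\min}_{\rm opt}\ge\Delta\ge12\eta$, `Audit-Cascade` satisfies
$$\mathcal R(T)\le\frac{s_N\sqrt{2\kappa^*T}}{1-6\eta/\Delta}+10NLn.$$

*Proof.* See Appendix A.2.

**Corollary 1.** With $\eta=\Delta/12$,
$$\mathcal R(T)=\mathcal O\left(\sqrt{\frac{N(L-K)T}{K}}+\frac{NL\log T}{\Delta^2}\right),$$
with an absolute constant. Under Assumption 1, $\mathcal R^*\le(1+o(1))s_N\sqrt{2\kappa^*T}$.

*Proof.* The first claim follows from (3). For the second, take $\eta=(N\log^2T/T)^{1/6}\to0$, so that $NLn=\mathcal O(L\eta\sqrt{NT})$. ∎

The proof of Theorem 1 charges about $h$ to each alarm and about $\kappa^*/h$ to each slot. The choice of $h$ lets the decrease of the potential $s_{N-m}\sqrt{2\kappa^*\rho}$ cover both charges.

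### 4.2 Regret Upper Bound for `Audit-Cascade-Auto`

**Theorem 2.** Under the conditions of Theorem 1, `Audit-Cascade-Auto` satisfies
$$\mathcal R(T)\le\frac{2\sqrt N+1}{1-6\eta/\Delta}\sqrt{\sum_{t=1}^T\kappa(w_t)+12KL\eta T}+44NLn.$$

*Proof.* See Appendix B.

**Corollary 2.** Take $\eta=(\log T)^{-1/2}$. If $L,K,\Delta$ are fixed and $N\log^4T=o(T)$, then
$$\mathcal R(T)\le(2\sqrt N+1)\sqrt{\textstyle\sum_t\kappa(w_t)}+o(\sqrt{NT}).$$

*Proof.* Substitute $n=\mathcal O(\log^2T)$ in Theorem 2. ∎

This tuning uses neither $N$ nor $\Delta$. By (3), its worst-case bound is asymptotic to that of Corollary 1 when $N\to\infty$.

### 4.3 Minimax Regret Lower Bound

The first lower bound shows that $\kappa(w)$ has the right order around a given vector $w$.

**Theorem 3.** Let Assumption 1 hold. Fix $w$ with $w_{(K)}\le1/2$, $w_{(K)}-w_{(K+1)}\ge2\Delta$ and, if $K\ge2$, $w_{(K-1)}-w_{(K)}\ge\Delta$. For every policy there is an environment in $\mathcal E$ on which
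$$\mathcal R(T)\ge(1-o(1))\sqrt{\kappa(w)NT/18}.$$
In this environment each $w_t$ differs from $w$ in at most one entry, and $\kappa(w_t)\le\frac32\kappa(w)$.

*Proof.* See Appendix C.2.

The second lower bound identifies the constant.

**Theorem 4.** Let Assumption 1 hold with $\Delta\le K^{-2}$. Suppose that $j=\lfloor\min\{K^{1/3},(L-K)^{1/2}\}\rfloor\ge2$. For an absolute constant $C$,
$$\liminf_{T\to\infty}\frac{\mathcal R^*}{s_N\sqrt{2\kappa^*T}}\ge1-\frac{C\log j}{j}.$$

*Proof.* See Appendix C.3.

In the hard environment, the optimal items start near $1/(2K)$ and all others start at zero. At random times, a zero item jumps to a level $c$ with $1/K\ll c\ll1$. A jump leaves the previously optimal items unchanged, so only exploration can reveal it.

**Corollary 3.** Let Assumption 1 hold.

(a) For all $1\le K<L$ and $\Delta\le1/(4K)$,
$$\big(\tfrac16-o(1)\big)\sqrt{\kappa^*NT}\le\mathcal R^*\le(2+o(1))\sqrt{\kappa^*NT}.$$

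(b) Under the conditions of Theorem 4, every limit point of
$$\mathcal R^*\Big/\Big(s_N\sqrt{\tfrac{(L-K)T}{eK}}\Big)$$
lies within $\mathcal O(\log j/j)$ of $1$.

*Proof.* The upper bounds follow from Corollary 1, and the lower bound in (b) follows from Theorem 4. For the lower bound in (a), apply Theorem 3 to the vector with one entry $a=1/(2K)$, with $K-1$ entries $a+\Delta$, and with zeros elsewhere. This vector has $\kappa(w)\ge\kappa^*(1-\frac1{4K-2})^{2K-2}\ge\kappa^*/2$. ∎

### 4.4 Discussion

These results do not contradict the lower bound of Wang et al. (2019). Its constant depends on $K$, and its instances lie outside $\mathcal E$. With vanishing gaps, the cost of learning each segment dominates. With fixed gaps, that cost is logarithmic and the cost of monitoring dominates.

The factor $1/K$ has two sources. Testing one item costs at most about $aq=\mathcal O(1/K)$, because only the weakest listed item is displaced. Moreover, improving many items at once does not increase the loss before detection, because it raises the chance of an alarm in step with the regret.

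For $L\ge2K$, the excess factor $\sqrt{K\log T}$ is really incurred by the algorithms behind (1), with their tuning. Take the constant environment with $K$ entries $1/(2K)$ and zeros elsewhere. Those algorithms restart with probability at most $L/T$ (Wang et al., 2019, Lemma 2). Without restarts, they show $\Omega(\sqrt{NLT\log T})$ lists headed by a zero item and completed at random. Such a list contains at least $K/2$ zero items in expectation, and each costs at least $1/(4K)$ by (7) below.

Our bounds have two limitations. The additive term in Corollary 1 scales as $\Delta^{-2}$, whereas the first term of (1) scales as $\Delta^{-1}$. Also, for small $K$ or small $L-K$, the leading constant is determined only up to an absolute factor.

## 5 Conclusion

With small fixed gaps and long segments, the minimax regret of piecewise-stationary CB has order $\sqrt{N(L-K)T/K}$. For large $K$ and $L-K$, it is asymptotic to $s_N\sqrt{(L-K)T/(eK)}$. The exact constant for short lists remains open, as does the transition to the gap-free rate when $\Delta$ shrinks with $T$.

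# Appendices

## A Detailed Proofs of Theorem 1

### A.1 Proofs of Auxiliary Lemmas

*Proof of Lemma 1.* Put $S_0=0$. Since $S_{\tau-1}\ge0$, we have $S_\tau\ge-\alpha$. Wald's identity gives $(\alpha-x)\mathbb E\tau=-\mathbb ES_\tau\le\alpha$.

The second claim uses the classical duality for random walks (Feller, 1971, Chapter XII). Continue the walk indefinitely. Let $M_i=\max_{0\le k\le i}S_k$ and $\pi_i=\mathbb P(S_1,\dots,S_i>0)$. Reversing the first $i$ increments shows that $\mathbb P(S_i>M_{i-1})=\pi_i$. The maximum grows by at most $1-\alpha$ in one step, so
$$i(x-\alpha)\le\mathbb EM_i\le(1-\alpha)\sum_{k=1}^i\pi_k.$$
The sequence $\pi_k$ is nonincreasing. Dividing by $i$ and letting $i\to\infty$ gives $\pi_n\ge\lim_k\pi_k\ge(x-\alpha)/(1-\alpha)$. ∎

For the rest of Appendices A and B, assume the conditions of Theorem 1. Put $\gamma=(1-6\eta/\Delta)^{-1}\in[1,2]$.

**Lemma 2.** Suppose the attraction vector equals $w$ for the longest possible duration of an audit, and
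$$u(i)\le w(i)\le u(i)+6\eta\qquad\text{for all }i\in\hat{\mathcal A}.\tag{4}$$
Let $\pi$ be the probability that the audit raises an alarm, and let $g=Q(\hat{\mathcal A})-Q(\mathcal A^*)$. Then:

(a) $g\le(1-\alpha)\hat q\,\pi$.

(b) If $\hat{\mathcal A}\ne\mathcal A^*$, then $\pi\ge\Delta$.

(c) The expected regret of the audit is at most $\gamma(L-K)\alpha\hat q+2Ln\pi$.

*Proof.* Let $D=\mathcal A^*\setminus\hat{\mathcal A}$. The tests use fresh samples, so Lemma 1 gives
$$1-\pi\le\prod_{\ell\in D}\frac{1-w(\ell)}{1-\alpha}.$$
By (4), every item of $\hat{\mathcal A}$ has $w(i)\ge\alpha$. Hence $Q(\hat{\mathcal A})\le Q(\hat{\mathcal A}\cap\mathcal A^*)(1-\alpha)^{|D|}$, and
$$Q(\mathcal A^*)=Q(\hat{\mathcal A}\cap\mathcal A^*)\prod_{\ell\in D}(1-w(\ell))\ge Q(\hat{\mathcal A})(1-\pi).$$
Since $Q(\hat{\mathcal A})\le(1-\alpha)\hat q$, this proves (a).

Any $\ell\in D$ exceeds some item of $\hat{\mathcal A}$ by at least $\Delta$, so $w(\ell)\ge\alpha+\Delta$. Lemma 1 then gives (b).

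For (c), put $q'=Q(\hat{\mathcal A}\setminus\{z\})\le\hat q$. A slot that tests $\ell$ has regret $g+q'(w(z)-w(\ell))$, and $w(z)\le\alpha+6\eta$. There are two cases.

- If $\hat{\mathcal A}=\mathcal A^*$, then $g=0$ and $w(z)-w(\ell)\ge\Delta$. The regret of the slot is at most $\gamma q'(\alpha-w(\ell))$.
- Otherwise $g\le\pi$ and $6\eta\le\pi$, by (a) and (b). The regret of the slot is at most $2\pi+q'(\alpha-w(\ell))$.

An audit has at most $L-K$ tests and at most $Ln$ slots. Applying the first inequality of Lemma 1 to each test proves (c). ∎

A *cycle* is a frame together with the audit that follows it, if there is one. It lasts at most $Ln$ slots. Call a cycle *regular* if:

1. the $Ln$ slots starting with its first slot lie in one segment;
2. it starts with $m\le N-1$, its frame raises no alarm, and $h<\infty$;
3. condition (4) holds.

For a fixed environment, regularity is determined by the history at the end of the frame. Define
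$$\Sigma=\sum_{\text{regular cycles}}\Big(h\,\mathbb I\{\text{the cycle ends in an alarm}\}+\frac{Kn\hat\kappa}{h}\Big).$$

**Lemma 3.** Both algorithms satisfy $\mathcal R(T)\le\gamma\,\mathbb E\Sigma+8NLn$. For `Audit-Cascade-Auto`, the expected number of slots outside regular cycles is at most $5NLn$.

*Proof.* Let $\mathcal G$ be the event that, for every item $\ell$ and every $n$ consecutive slots within one segment, the average of $Z_{\ell,t}$ is within $\eta$ of its mean. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal G^c)\le2L/T^3$. Thus $T\,\mathbb P(\mathcal G^c)\le Ln$.

*Counting alarms.* Work on $\mathcal G$, and suppose no change has occurred since the current survey began. Then $\hat{\mathcal A}=\mathcal A^*$ and no frame raises an alarm. Every $\ell\notin\hat{\mathcal A}$ satisfies $\alpha\ge w(z)-4\eta\ge w(\ell)+\eta$, so no test passes.

Therefore each interval from the start of a survey to the next alarm meets at least two segments. These intervals are disjoint, so there are at most $N-1$ alarms. A survey that follows the $(N-1)$th alarm lies in the last segment and finds $\mathcal A^*$. In particular, cycles with $h=\infty$ have no regret on $\mathcal G$.

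*Slots outside regular cycles.* On $\mathcal G$, conditions 1 and 2 imply $|\hat w(i)-w(i)|\le3\eta$ on $\hat{\mathcal A}$, and hence condition 3. Surveys take at most $NLn$ slots. Cycles violating condition 1 lie within $Ln$ slots of a segment end, so they take at most $2NLn$ slots. Frames that raise alarms take at most $NKn$ slots. Including the contribution of $\mathcal G^c$, the expected regret outside regular cycles is at most $5NLn$. The same count proves the second claim, since `Audit-Cascade-Auto` never uses $h=\infty$.

*Regular cycles.* Condition on the history at the end of the frame. The cycle ends in an alarm with probability $p\pi$. The definition of $p$ gives
$$hp\le Kn(1-\alpha)\hat q\le(h+Kn)p.\tag{5}$$
By Lemma 2(a) and (5), the regret of the frame is $Kng\le(h+Kn)p\pi$. By Lemma 2(c) and (5), the possible audit adds at most $\gamma Kn\hat\kappa/h+2Ln\,p\pi$ in expectation. The cycle therefore costs at most
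$$(h+3Ln)\,p\pi+\gamma Kn\hat\kappa/h.$$
By condition 2, at most $N$ regular cycles end in an alarm on any sample path. Summing and taking expectations bounds the regret of the regular cycles by $\gamma\,\mathbb E\Sigma+3NLn$. ∎

### A.2 Proof of Theorem 1

Let $\Phi=s_{N-m}\sqrt{2\kappa^*\rho}$, where $\rho$ is the number of slots left and $s_k=0$ for $k\le1$. This potential is nonnegative and nonincreasing, and it starts at $s_N\sqrt{2\kappa^*T}$.

Consider a regular cycle that starts with $\rho$ slots left and $k=N-m\ge2$. Its frame lowers $\Phi$ by
$$s_k\sqrt{2\kappa^*}\big(\sqrt\rho-\sqrt{\rho-Kn}\big)\ge\frac{s_k\sqrt{2\kappa^*}\,Kn}{2\sqrt\rho}=\frac{Kn\kappa^*}{h}\ge\frac{Kn\hat\kappa}{h}.$$
If the cycle ends in an alarm, $\Phi$ falls by at least a further
$$(s_k-s_{k-1})\sqrt{2\kappa^*(\rho-Kn)}=\frac{\sqrt{2\kappa^*(\rho-Kn)}}{s_k}\ge h-\sqrt{2\kappa^*Kn}\ge h-Ln.$$
Hence $\Sigma\le s_N\sqrt{2\kappa^*T}+NLn$ on every sample path. Lemma 3 and $\gamma\le2$ give the theorem. ∎

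## B Detailed Proofs of Theorem 2

Let $\bar V$ be the final value of $V$. Let $V_k$ be the value of $V$ at the end of the period in which $m+1=k$, and put $V_0=1$. Let $k^*$ be the largest $k\le N$ for which such a period occurs.

For $0\le v\le V$ we have $v/\sqrt V\le2(\sqrt V-\sqrt{V-v})$. Each period contains at most one alarm. Therefore
$$\Sigma\le\sum_{k=1}^{k^*}\Big[2\sqrt k\big(\sqrt{V_k}-\sqrt{V_{k-1}}\big)+\sqrt{V_k/k}\Big].$$
Sum by parts and use $2(\sqrt{k+1}-\sqrt k)\ge1/\sqrt{k+1}$. This gives
$$\Sigma\le\sqrt{\bar V}\Big[2\sqrt{k^*}+\frac1{\sqrt{k^*}}+\sum_{k<k^*}\Big(\frac1{\sqrt k}-\frac1{\sqrt{k+1}}\Big)\Big]\le(2\sqrt N+1)\sqrt{\bar V}.\tag{6}$$

It remains to bound $x=\sqrt{\mathbb E\bar V}$. Put $W=\sum_t\kappa(w_t)+12KL\eta T$. The increments $Kn\hat\kappa$ of $V$ come from three kinds of cycles.

*Regular cycles with $\hat{\mathcal A}=\mathcal A^*$.* By (4), the sorted values of $u$ and $w$ on this set differ by at most $6\eta$. Formula (2) is $L-K$ times a product of $2K$ factors in $[0,1]$. Hence $\hat\kappa\le\kappa(w)+12KL\eta$, and these cycles contribute at most $W$.

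*Regular cycles with $\hat{\mathcal A}\ne\mathcal A^*$.* By (5), Lemma 2(b) and $1/\Delta\le n$,
$$Kn\hat\kappa\le L(h+Kn)p\le Ln(h+Kn)\,p\pi.$$
By (6) and Jensen's inequality, their expected contribution is at most
$$Ln(\mathbb E\Sigma+NKn)\le3\sqrt N\,Ln\,x+N(Ln)^2.$$

*Other cycles.* By Lemma 3, these contribute at most $5NLn\kappa^*\le5N(Ln)^2$ in expectation.

Adding the initial value $1$ gives $x^2\le W+3\sqrt N\,Ln\,x+7N(Ln)^2$. Thus $x\le\sqrt W+6\sqrt N\,Ln$, and (6) yields $\mathbb E\Sigma\le(2\sqrt N+1)\sqrt W+18NLn$. Lemma 3 completes the proof. ∎

## C Detailed Proofs of Theorems 3 and 4

Both proofs bound the average regret under a distribution on $\mathcal E$. Some environment in its support then has at least that regret.

### C.1 A Lower Bound for One Block

Fix $w$ with a unique optimal set. Let $a$ and $q$ be as in (2), with $a<1$ and $q>0$. Every list $\mathcal A$ satisfies
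$$Q(\mathcal A)-Q(\mathcal A^*)\ge q\sum_{\ell\in\mathcal A\setminus\mathcal A^*}(a-w(\ell)).\tag{7}$$
Indeed, each optimal item has probability at least $a$, so
$$Q(\mathcal A)\ge Q(\mathcal A^*)\prod_{\ell\in\mathcal A\setminus\mathcal A^*}\Big(1+\frac{a-w(\ell)}{1-a}\Big).$$
Expanding the product and using $Q(\mathcal A^*)=q(1-a)$ gives (7).

Let $\mathcal C$ be a nonempty set of suboptimal items, with targets $c_\ell\in(a,1)$. Writing ${\rm KL}$ for the Bernoulli divergence, define
$$I_\ell={\rm KL}(w(\ell),c_\ell),\qquad P_\ell=\frac{q^2(a-w(\ell))(c_\ell-a)}{I_\ell},\qquad P=\sum_{\ell\in\mathcal C}P_\ell.$$

A *block* consists of $H$ slots and starts at $w$. With probability $1-\theta$, nothing changes in it. With probability $\theta$, one item *jumps*. The item is $\ell\in\mathcal C$ with probability $P_\ell/P$, and its attraction probability equals $c_\ell$ from slot $\nu$ onward. Here $\nu$ is independent and uniform on $\{d+1,\dots,H-d\}$.

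**Lemma 4.** Fix $\theta\in[0,1/2]$. Let $H\to\infty$ with $H^{2/3}\le d=o(H)$. Uniformly over randomized policies, the expected regret in the block is at least
$$\big(2\sqrt{\theta(1-\theta)P}-o(1)\big)\sqrt H.$$

*Proof.* Put $H'=H-2d$. Let $H'\lambda_\ell$ be the expected number of displays of $\ell$ when nothing changes. By (7), the regret in that case is at least $H'q\sum_{\ell\in\mathcal C}(a-w(\ell))\lambda_\ell$. If some $\lambda_\ell\ge H^{-1/4}$, this already proves the claim. Assume that all $\lambda_\ell<H^{-1/4}$.

Fix $\ell\in\mathcal C$ and $0\le s<d$. Consider the joint law of $\nu$ and the history up to the choice of $\mathcal A_{\nu+s}$. Call it $\mathbb P_0$ when nothing changes, and $\mathbb P_\ell$ when $\ell$ jumps. Under $\mathbb P_0$ the run is independent of $\nu$, so
$$\mathbb P_0(\ell\in\mathcal A_{\nu+i})\le\lambda_\ell\qquad(0\le i\le s).$$
The feedback is a function of the displayed attraction variables. The chain rule and data processing therefore bound the divergence of $\mathbb P_0$ from $\mathbb P_\ell$ by $s\lambda_\ell I_\ell$.

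Let $\psi_s=\mathbb P_\ell(\ell\notin\mathcal A_{\nu+s})$. This event has $\mathbb P_0$-probability at least $1-\lambda_\ell$. A second use of data processing gives, for large $H$,
$$(1-\lambda_\ell)\log(1/\psi_s)\le s\lambda_\ell I_\ell+{\rm ent}(\lambda_\ell),$$
where ${\rm ent}$ is the binary entropy.

Put $\lambda'_\ell=\lambda_\ell+H^{-3/5}$. Since $\lambda_\ell\to0$ and $d\lambda'_\ell\to\infty$,
$$\sum_{s<d}\psi_s\ge(1-o(1))\sum_{s<d}\exp\Big(-\frac{s\lambda'_\ell I_\ell}{1-\lambda_\ell}\Big)\ge\frac{1-o(1)}{\lambda'_\ell I_\ell}.$$

After the jump, every list that omits $\ell$ has regret at least $q(c_\ell-a)$. Replacing $\lambda_\ell$ by $\lambda'_\ell$ in the no-change regret alters it by $\mathcal O(H^{2/5})$. The expected regret is thus at least
$$(1-o(1))\sum_{\ell\in\mathcal C}\Big[(1-\theta)H'q(a-w(\ell))\lambda'_\ell+\theta\,\frac{P_\ell}{P}\,\frac{q(c_\ell-a)}{\lambda'_\ell I_\ell}\Big]-o(\sqrt H).$$
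By the AM–GM inequality, the $\ell$th bracket is at least $2P_\ell\sqrt{\theta(1-\theta)H'/P}$. Summing over $\ell$ proves the lemma. ∎

Below we concatenate blocks of length $H=\Omega(T/N)$ and apply Lemma 4 to each, conditionally on all earlier observations and jumps. Only finitely many choices of $(w,\mathcal C,(c_\ell),\theta)$ occur, so the $o(1)$ is uniform.

We may enlarge $d$ to at least $H^{2/3}$, since this only shrinks $\mathcal E$. All changes will be jumps or will occur at block boundaries, so every segment has length at least $d$. Any slots after the last block keep its final vector.

### C.2 Proof of Theorem 3

If $q=0$, there is nothing to prove. Otherwise let $\mathcal C$ contain all suboptimal items, with $c_\ell=a+\frac12(a-w(\ell))$.

Since $a\le c_\ell\le3a/2$ and $a\le1/2$, concavity gives $c_\ell(1-c_\ell)\ge\frac34a(1-a)$. The bound ${\rm KL}(b,c)\le(c-b)^2/(c(1-c))$ then gives
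$$P_\ell\ge\tfrac29q^2c_\ell(1-c_\ell)\ge\tfrac16q^2a(1-a).$$
Hence $P\ge\kappa(w)/6$.

Use $B=\lfloor N/2\rfloor\ge N/3$ blocks of length $H=\lfloor T/B\rfloor$. Each starts at $w$ and has $\theta=1/2$, so there are at most $N$ segments. After a jump of item $\ell$, the $K$th largest entry is $\min\{c_\ell,w_{(K-1)}\}$, read as $c_\ell$ if $K=1$. The next entry is $a$. All gaps and changes are therefore at least $\Delta$.

A jump multiplies $a$ by at most $3/2$, and it increases neither $1-a$ nor $q$. Thus $\kappa(w_t)\le\frac32\kappa(w)$. By Lemma 4, the expected regret is at least
$$(1-o(1))B\sqrt{PH}\ge(1-o(1))\sqrt{\kappa(w)NT/18}.\qquad∎$$

### C.3 Proof of Theorem 4

*Step 1: the attraction vectors.* Put $a_0=1/(2K)$ and $c=j^{-2}$. The initial vector has the $K$ entries $a_0+\min\{i,j\}\Delta$ for $i=0,\dots,K-1$, and zeros elsewhere. A jump raises one of the remaining zero items to $c$. We allow at most $j\le K-1$ jumps before resetting to the initial vector.

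Since $K\ge j^3$ and $\Delta\le K^{-2}$, we have $a_0+j\Delta\le c/j$. After $i\le j$ jumps, the $K$th largest entry is $a_0+i\Delta$. The next entry is $a_0+(i-1)\Delta$, or zero if $i=0$. So all gaps and changes are at least $\Delta$.

In any such state, let $\mathcal C$ be the set of zero items. Then
$$|\mathcal C|\ge(L-K)(1-1/j),\qquad{\rm KL}(0,c)\le\frac c{1-c},$$
and Bernoulli's inequality gives
$$q^2\ge(1-c)^{2j}(1-a_0-j\Delta)^{2K-2}\ge(1-2/j)(1-4/j^2)(1-a_0)^{2K-2}.$$
Since $P\ge|\mathcal C|\,q^2a_0(1-1/j)(1-c)$, the smallest value of $P$ over these states satisfies
$$P_{\min}\ge(1-\mathcal O(1/j))\,\kappa^*.\tag{8}$$

*Step 2: the jump times.* Put $E=\lceil N/(j+1)\rceil$ and $N'=\lfloor N/E\rfloor\le j+1$. Fix a large integer $B$. Divide the horizon into $E$ epochs, each made of $B$ blocks of length $H=\lfloor T/(EB)\rfloor$.

Each epoch starts at the initial vector with a counter $k=N'$, and each jump lowers $k$ by one. When $b$ blocks of the epoch remain, including the current one, use
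$$\theta=\begin{cases}s_k^2/(2b),&b\ge2j,\\0,&b<2j.\end{cases}$$
By (3), $\theta\le j/b$, so $\theta\le1/2$ in both cases. Since $s_1=0$, an epoch has at most $N'-1$ jumps. The environment thus has at most $EN'\le N$ segments and belongs to $\mathcal E$.

*Step 3: the value of an epoch.* Let $F(b,k)$ be the expected sum of $2\sqrt{\theta(1-\theta)}$ over the last $b$ blocks of an epoch, starting with counter $k$. We claim that for $b\ge2j-1$ and $1\le k\le j+1$,
$$F(b,k)\ge s_k\sqrt{2(b+1)}-e_b,\qquad e_b=3j+\sum_{i=2j}^b2(j/i)^{3/2}.\tag{9}$$

The right-hand side is negative if $b=2j-1$ or $k=1$. In the other cases,
$$F(b,k)=2\sqrt{\theta(1-\theta)}+\theta F(b-1,k-1)+(1-\theta)F(b-1,k).$$
Use induction on $b$, the inequality $\sqrt{1-\theta}\ge1-\theta$, and $s_k-s_{k-1}=1/s_k$. This gives
$$\begin{aligned}F(b,k)&\ge2\sqrt\theta-2\theta^{3/2}+\Big(s_k-\frac\theta{s_k}\Big)\sqrt{2b}-e_{b-1}\\&\ge\sqrt2\,s_k\Big(\sqrt b+\frac1{2\sqrt b}\Big)-e_b\\&\ge s_k\sqrt{2(b+1)}-e_b,\end{aligned}$$
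which proves (9). The limit $e_\infty=\lim_b e_b$ is finite and depends only on $j$.

*Step 4: summing over epochs.* By Lemma 4 and (9), the expected regret of every policy is at least
$$\Big(\sqrt2\,s_{N'}-\frac{e_\infty}{\sqrt B}-o(1)\Big)\sqrt{P_{\min}ET}.\tag{10}$$

If $N\le j+1$, then $E=1$ and $N'=N$. Otherwise $j/2\le N'\le j+1$ and $E>N/(N'+1)$, so (3) gives $Es_{N'}^2\ge2N(1-\mathcal O(\log j/j))$. In both cases,
$$Es_{N'}^2\ge(1-\mathcal O(\log j/j))\,s_N^2.$$

Divide (10) by $s_N\sqrt{2\kappa^*T}$ and apply (8). Since $E\le N\le2s_N^2$, the two error terms in (10) vanish when first $T\to\infty$ and then $B\to\infty$. The remaining ratio is at least $1-\mathcal O(\log j/j)$. ∎
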